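# Sharp Bounds in Wasserstein Distance for Curve-Valued Responses with Locally Stationary Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the conditional distribution of one random curve given another, in integrated 1-Wasserstein distance. The covariates form a locally stationary, polynomially β-mixing functional time series of length $T$. Their local law is Gaussian, with eigenvalues of order $j^{-\alpha}$. The response lies in a Sobolev ellipsoid of order $s$, and is generated from the covariate and independent noise by a map that is Lipschitz in mean. For three nested classes of estimators we show that the best worst-case risk has order $(\log T)^{-\min(s,e)}$. The exponent is $e=(\alpha-1)/2$ for weighted averages such as the Nadaraya–Watson (NW) estimator, $e=\alpha s/(2s+1)$ for estimators that are additive in the responses, and $e=\alpha/2$ for arbitrary estimators. Thus NW is rate-optimal exactly when $s\le(\alpha-1)/2$. For smoother responses the three rates are distinct. The fastest is attained by fitting a generator, with no knowledge of $\alpha$, $s$ or the covariance operator.

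## 1 Introduction

When data arrive as curves, the quantity to be predicted is often a curve as well, such as a daily demand profile given a temperature profile. A probabilistic forecast then requires a conditional distribution on a function space. Wasserstein distance is a natural loss for this task, since it needs no density and controls all Lipschitz functionals of the response at once.

Kernel regression for locally stationary series was developed by Vogt (2012), and for functional covariates by Kurisu (2022). Tinio, Alaya and Bouzebda (2025) consider the NW estimator of the conditional law of a *scalar* response in this setting. They state a Wasserstein bound of order $(T^{1/2}h\phi(h))^{-1}+h$, where $h$ is the bandwidth and $\phi$ a small ball probability. They choose $h$ by cross-validation and propose smoothing in the response as a next step. Their applications predict one coordinate of a curve. This suggests asking how well the law of the whole curve can be estimated, and whether estimators of NW type can achieve that accuracy.

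Several parts of this question have been answered. In finite dimension, local averaging is minimax for Wasserstein–Hölder conditional laws (Dombry, Modeste and Pic, 2023; Park, Moon and Kim, 2026). Without covariates, the empirical measure on a Sobolev ellipsoid converges at rate $(\log T)^{-s}$ (Lei, 2020). For scalar responses and functional covariates, logarithmic minimax bounds appear in Mas (2012), Chagny and Roche (2014) and Meister (2016). Methods for the conditional law of a curve are studied by Hörmann, Kuenzer and Rice (2021) and Kundu and Linero (2026).

The closest result is due to Liu (2026) and concerns the conditional *mean*. For independent Gaussian inputs with known covariance, a Hilbert-valued Lipschitz regression function can be estimated at the sharp rate $(\log T)^{-\alpha/2}$. The optimal estimator is a Hermite series, which is linear in the responses. Related polynomial methods appear in Adcock, Griebel and Maier (2024) and Bizeul and Klartag (2025). One might therefore expect signed weights to be optimal for conditional distributions too. We show that they are not.

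**Contributions.** We work with Gaussian local laws, exogenous noise and generators that are Lipschitz in mean. We find the minimax rate for the conditional law of a curve, and also the exact rates of weighted averages and of additive estimators (Theorem 1). When $s>(\alpha-1)/2$, additive estimators improve on NW but still lose a power of $\log T$. For Brownian covariates and responses with one derivative, the three rates are
$$(\log T)^{-1/2},\qquad(\log T)^{-2/3},\qquad(\log T)^{-1}.$$

The classical gap between linear and nonlinear estimators comes from spatially inhomogeneous smoothness (Donoho and Johnstone, 1998). The gap found here comes from the geometry of transport in high dimension. Its proof uses test functions built from a binary code, adapting the quotient construction of Khot and Naor (2006). Our upper bounds use Hermite weights of the kind in Liu (2026), the rounding of noise-stable functions from Klivans, O'Donnell and Servedio (2008), and the selection rule of Yatracos (1985). One step of the unrestricted lower bound uses Liu's tensor feature.

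**Layout.** Section 2 introduces the model and Section 3 states the results. Appendix A defines the two new estimators. Appendices B and C contain the proofs.

**Notation.** We write $\|\cdot\|$ for Hilbert and operator norms, $|\cdot|$ for Euclidean norms, and $a\wedge b=\min(a,b)$. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constants in the assumptions and on the kernels. All statements are for $T$ large enough.

## 2 Background on locally stationary series and Wasserstein distance

### 2.1 Locally stationary time series

The covariates take values in a separable Hilbert space $\mathscr H$. The responses take values in
$$\mathscr Y=\Big\{y\in\ell^2:\sum_{j\ge1}j^{2s}y_j^2\le1\Big\},\qquad s>0.$$
We observe $(X_{t,T},Y_{t,T})_{t\le T}$, where
$$Y_{t,T}=G(t/T,X_{t,T},\varepsilon_t).\tag{1}$$
The map $G$ is measurable and unknown. The $\varepsilon_t$ are i.i.d. uniform on $[0,1]$ and independent of the covariates. We write $\pi^\star_v(\cdot|x)$ for the law of $G(v,x,\varepsilon_1)$. Every family of conditional laws has such a representation.

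**Definition 1.** The covariates are locally stationary at $u\in[0,1]$ if there are variables $X_t(u)$, with a common law $\mu_u$, such that
$$\|X_{t,T}-X_t(u)\|\le\big(|t/T-u|+1/T\big)U_{t,T}(u),\qquad \mathbb E\,U_{t,T}(u)^\rho\le C_U,$$
for some $\rho>0$ and $C_U<\infty$.

### 2.2 Wasserstein distance

For $f:\mathscr Y\to\mathbb R$, let $\|f\|_{BL}$ be the larger of its supremum norm and its Lipschitz constant. For a finite signed measure $\nu$, put
$$\|\nu\|_W=\sup\Big\{\int f\,d\nu:\|f\|_{BL}\le1\Big\}.$$
The set $\mathscr Y$ contains $0$ and lies in the unit ball. Hence Kantorovich duality gives $\|\nu-\nu'\|_W=W_1(\nu,\nu')$ for probability measures.

Fix $u\in[0,1]$, and let $X\sim\mu_u$ be independent of the data. The risk of an estimator, which may be signed and randomized, is
$$R_T(\hat\pi,G)=\mathbb E\,\big\|\hat\pi(\cdot|X)-\pi^\star_u(\cdot|X)\big\|_W .$$

### 2.3 Mixing condition

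Let $\beta(q)$ be the supremum, over $t$ and $T$, of the total variation distance between the joint law of $\big((X_{i,T})_{i\le t},(X_{i,T})_{i\ge t+q}\big)$ and the product of its two marginals.

## 3 Conditional distribution estimation with Wasserstein distance

Let $\mathcal X$ be the σ-field generated by all covariates, the test curve $X$, and any auxiliary randomization.

**Definition 2.** An estimator is *additive* if
$$\hat\pi(\cdot|X)=\sum_{t=1}^T\kappa_t(Y_{t,T}),$$
where each $\kappa_t(y)$ is a finite signed measure depending measurably on $y$ and $\mathcal X$. It is a *weighted average* if, in addition, $\kappa_t(y)=\omega_tq_t(y)$, where $(\omega_t)$ is an $\mathcal X$-measurable probability vector and each $q_t(y)$ is a probability measure.

The NW estimator is the weighted average with
$$q_t(y)=\delta_y,\qquad \omega_t\propto K_1\Big(\frac{u-t/T}{h}\Big)K_2\Big(\frac{\|X-X_{t,T}\|}{h}\Big).$$
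The kernels are nonnegative, bounded, compactly supported, and continuous and positive at $0$. If all the products vanish, we take $\omega_t=1/T$.

Nearest neighbours, and NW with any fixed semi-metric or response smoothing, are also weighted averages. Local polynomial, orthogonal series and kernel ridge weights give additive estimators, provided their tuning does not use the responses.

### 3.1 Assumptions

**Assumption 1 (Local stationarity).** The covariates are locally stationary at $u$.

**Assumption 2 (Gaussian local law).** The law $\mu_u$ is Gaussian with mean $\theta$ and covariance $\Sigma$. Its ordered eigenpairs $(\lambda_j,e_j)$ satisfy $\Lambda^{-1}j^{-\alpha}\le\lambda_j\le\Lambda j^{-\alpha}$ for some $\alpha>1$.

**Assumption 3 (Mixing).** $\beta(q)\le C_\beta q^{-\gamma}$ for some $\gamma>0$.

For example, a nondegenerate finite moving average of independent Brownian motions, with coefficients Lipschitz in $t/T$, satisfies these assumptions with $\alpha=2$.

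**Assumption 4 (Lipschitz generator).** For a fixed $L>0$, the map $G$ belongs to the class $\mathcal G_L$ defined by
$$\mathbb E\|G(v,x,\varepsilon_1)-G(v',x',\varepsilon_1)\|\le L\big(|v-v'|+\|x-x'\|\big)\quad\text{for all }v,v',x,x'.$$

We also use the class $\mathcal W_L\supseteq\mathcal G_L$, in which the left side is replaced by $W_1(\pi_v^\star(\cdot|x),\pi^\star_{v'}(\cdot|x'))$. For scalar responses the two classes give the same conditional laws, by the quantile transform.

### 3.2 Convergence in Wasserstein distance

**Theorem 1.** *Under Assumptions 1–3,*
$$\inf_{\hat\pi\ \text{weighted average}}\ \sup_{G\in\mathcal G_L}R_T(\hat\pi,G)\asymp(\log T)^{-\left(s\wedge\frac{\alpha-1}2\right)},\tag{2}$$
$$\inf_{\hat\pi\ \text{additive}}\ \sup_{G\in\mathcal G_L}R_T(\hat\pi,G)\asymp(\log T)^{-\left(s\wedge\frac{\alpha s}{2s+1}\right)},\tag{3}$$
$$\inf_{\hat\pi}\ \sup_{G\in\mathcal G_L}R_T(\hat\pi,G)\asymp(\log T)^{-\left(s\wedge\frac\alpha2\right)}.\tag{4}$$
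*Rate (2) is attained by NW with $h=C_h(\log T)^{-(\alpha-1)/2}$, for a large enough constant $C_h$. Rate (3) is attained by Algorithm 2. Rate (4) is attained by Algorithm 3, which returns a probability measure and uses no model parameter other than $\rho$ and $\gamma$. Statements (2) and (3) also hold with $\mathcal W_L$ in place of $\mathcal G_L$.*

The lower bounds use only Assumption 2. They hold for every covariate array, even when its law is known.

The exponent in (3) comes from a balance. Resolving the response to accuracy $k^{-s}$ takes about $e^k$ cells. Signed weights can control that many cell probabilities if the covariate is blurred by $\sqrt k\,(\log T)^{-\alpha/2}$. The lower bound shows that no additive method avoids this cost. A fitted generator avoids the factor $\sqrt k$, because it follows each piece of mass as the covariate changes.

**Corollary 1.** *Under Assumptions 1–3, NW can attain the minimax rate over $\mathcal G_L$ if and only if $s\le(\alpha-1)/2$. The same is true of additive estimators.*

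Indeed, if $s\le(\alpha-1)/2$, all three exponents equal $s$. Otherwise
$$\frac{\alpha-1}2<\frac{\alpha s}{2s+1}<s\wedge\frac\alpha2 .$$

### 3.3 Bandwidth selection

Cross-validation makes the NW weights depend on the responses. This does not improve rate (2), even over a very large grid.

**Proposition 1.** *Let Assumption 2 hold. Let $\hat\pi_1,\dots,\hat\pi_J$ be weighted averages, with $\log J\le\frac16(\log T)^{(\alpha-1)/(2s)}$. For every index $\hat\jmath$ chosen from the data and $X$,*
$$\sup_{G\in\mathcal G_L}R_T(\hat\pi_{\hat\jmath},G)\gtrsim(\log T)^{-\left(s\wedge\frac{\alpha-1}2\right)}.$$

## 4 Conclusion

In model (1) under Assumptions 1–4, the smoothness of the response decides whether NW is optimal. For rough responses it is. For smoother ones, signed weights help, but the optimal rate requires an estimator that is not additive in the responses.

Three questions remain open. Algorithm 3 searches a very large finite set, and we do not know an efficient estimator with the same rate. The lower bound in (3) concerns the additive estimator itself, so it does not cover nonlinear post-processing or weights learned from the responses. Finally, for $s>(\alpha-1)/2$ we place the unrestricted minimax rate over $\mathcal W_L$ only between (3) and (4).

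## Appendix A. Estimation algorithms

**Algorithm 1 (Scores).** Put
$$\zeta=\frac{\min(1,\rho,\gamma)}{100},\qquad n=\lfloor T^\zeta\rfloor,\qquad d=\Big\lfloor\frac{\log n}{24}\Big\rfloor,\qquad M=2n+n^{14}.$$

1. Choose times $t_1<\dots<t_M$ with spacing $\lfloor\sqrt T\rfloor$ and $|t_i/T-u|\le2M/\sqrt T$. Write $(X_i,Y_i)$ for the observation at $t_i$, and set $X_0=X$.
2. From the last $n^{14}$ covariates, called the pilot, compute the sample mean $\hat\theta$ and covariance $\hat\Sigma$. Let $(\hat\lambda_j,\hat e_j)_{j\le n}$ be the leading eigenpairs, and set $\ell_j=\hat\lambda_j+n^{-2}$.
3. With independent standard normal $\xi_{ij}$, define for $0\le i\le2n$
$$Z_i=\Big(\frac{\langle X_i-\hat\theta,\hat e_j\rangle+\xi_{ij}/n}{\sqrt{\ell_j}}\Big)_{j\le n},\qquad \hat x(z)=\hat\theta+\sum_{j\le n}\sqrt{\ell_j}\,z_j\hat e_j .$$

Let $H_a$, $a\in\mathbb N_0^n$, be the orthonormal Hermite polynomials for $N(0,I_n)$. Set
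$$\chi(v)=v^2e^{-1/\sqrt v},\qquad w_j=\frac1d\log\big(1+\chi(j/d)\big),\qquad I=\{a:a\cdot w\le1\}.$$

**Algorithm 2 (Additive estimator).** Let $k=d\wedge\lceil d^{\alpha/(2s+1)}\rceil$. Take an $\eta$-net $\mathcal C$ of $\mathscr Y$ with $\eta=Ck^{-s}$ and $|\mathcal C|\le e^k$; see (F1) below. Let $\varrho_c(y)\propto(2\eta-\|y-c\|)_+$, normalized to sum to one over $c\in\mathcal C$. Return
$$\hat\pi(\cdot|X)=\frac1n\sum_{i=1}^n[\mathsf K(Z_0,Z_i)]_n\sum_{c\in\mathcal C}\varrho_c(Y_i)\delta_c,\qquad \mathsf K(z,z')=\sum_{a\in I}e^{-k\,a\cdot w}H_a(z)H_a(z'),$$
where $[\cdot]_n$ clips to $[-n,n]$.

**Algorithm 3 (Fitted generator).** Let $N=\lfloor e^d\rfloor$ and $\mathcal C=\{Y_{n+1},\dots,Y_{n+N}\}$.

1. Choose $\Psi:\mathcal C\to\mathbb R^N$ with $|\Psi(c)-\Psi(c')|^2=\|c-c'\|$. Such a map exists for any $N$ points of a Hilbert space (Schoenberg, 1938). Translate it to vanish at one point, so that $|\Psi|^2\le2$.
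2. Consider the polynomials $p=\sum_{a\in I}p_aH_a$ with $p_a\in\mathbb R^N$ and $\sum|p_a|^2\le2$. Take an $n^{-1}$-net $\mathcal Q$ of them, with $|\mathcal Q|\le(4n)^{N|I|}$. Let $c_p(z)$ minimize $|\Psi(c)-p(z)|$ over $\mathcal C$.
3. Let $\mathcal S$ be the set of maps $g(z)=N^{-2}\sum_{l\le N^2}\delta_{c_{p_l}(z)}$, with $p_l\in\mathcal Q$.
4. For $g,g'\in\mathcal S$, let $f_{gg'}(z,\cdot)$ be 1-Lipschitz, vanish at $0$, and attain $W_1(g(z),g'(z))$ in Kantorovich duality. Put
$$S_n(g,f)=\frac1n\sum_{i=1}^n\Big(f(Z_i,Y_i)-\int f(Z_i,\cdot)\,dg(Z_i)\Big).$$
5. Return $\hat g(Z_0)$, where $\hat g$ minimizes $\max_{g',g''}|S_n(g,f_{g'g''})|$ over $g\in\mathcal S$.

Each $g$ takes finitely many values, so the potentials can be chosen measurably.

## Appendix B. Proofs of the main results

We use four standard facts.

- **(F1)** For $\eta\le1$, $\mathscr Y$ has an $\eta$-net of at most $\exp(C\eta^{-1/s})$ points (Kolmogorov and Tikhomirov, 1959).
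- **(F2)** Any $M$ covariates spaced $q$ apart can be coupled with independent variables having the same marginals, with equality throughout with probability at least $1-M\beta(q)$ (Berbee, 1979).
- **(F3)** A $p\times p'$ standard Gaussian matrix has norm above $\sqrt p+\sqrt{p'}+v$ with probability at most $e^{-v^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** Given $J$ disjoint cells and i.i.d. points $V_0,\dots,V_n$, the probability that $V_0$ lies in a cell containing fewer than $j$ of the others is at most $Jj/(n+1)$. This follows from exchangeability, since at most $Jj$ of the points have that property.

The next three propositions are proved in Appendix C.

**Proposition 2.** *Let Assumptions 1–3 hold and let $G\in\mathcal W_L$.*

*(i) The $X_i$, $1\le i\le M$, can be coupled with i.i.d. $X_i^\circ\sim\mu_u$ so that, with probability $1-O(n^{-2})$, $\max_i\|X_i-X_i^\circ\|\le n^{-8}$ and*
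$$\|\hat\theta-\theta\|+\|\hat\Sigma-\Sigma\|_{HS}\le n^{-6}.\tag{5}$$
*Their joint law is within $O(n^{-2})$, in total variation, of the product of its marginals.*

*(ii) Suppose the $X_i$ are independent, and condition on a pilot satisfying (5). There are i.i.d. triples $(X_i^\circ,Z_i^\circ,Y_i^\circ)$, $0\le i\le2n$, coupled to the data independently over $i$, such that $X_0^\circ=X$,*
$$X_i^\circ\sim\mu_u,\qquad Z_i^\circ\sim N(0,I_n),\qquad Y_i^\circ\,|\,(X_i^\circ,Z_i^\circ)\sim\pi_u^\star(\cdot|X_i^\circ),$$
*and $\mathbb E\|X_i^\circ-\hat x(Z_i^\circ)\|\lesssim n^{-c}$. There is an event $\mathcal E$ of probability $1-O(n^{-2})$ on which $Z_i=Z_i^\circ$ for all $i$, and $\mathbb E[\|Y_i-Y_i^\circ\|\mathbf 1_{\mathcal E}]\lesssim n^{-8}$ for $i\ge1$.*

For independent $Z,\xi\sim N(0,I_n)$ and $k\ge1$, define $Z^{(k)}_j=e^{-kw_j}Z_j+(1-e^{-2kw_j})^{1/2}\xi_j$. The Mehler operator $P_kF(Z)=\mathbb E[F(Z^{(k)})|Z]$ multiplies $H_a$ by $e^{-k\,a\cdot w}$.

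**Proposition 3.** *We have $|I|\le e^{9d}$. Under Assumption 2 and (5), $\mathbb E\|\hat x(Z)-\hat x(Z^{(k)})\|\lesssim\sqrt k\,d^{-\alpha/2}$.*

Write $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$.

**Proposition 4.** *For large $k$ there are a linear code $\mathsf B\subset\{0,1\}^k$ and a word $b$, at Hamming distance at least $k/10$ from $\mathsf B$, with the following property. Suppose a bounded measurable function $F$ on $\mathbb T^k$ satisfies*
$$F(\varphi+\pi c)=F(\varphi)\quad(c\in\mathsf B),\qquad F(\varphi+\pi b)=-F(\varphi).\tag{6}$$
*Then $F$ has mean zero. Moreover, for all $\psi\in\mathbb T^k$, $\tau\ge8$ and $\xi\sim N(0,I_k)$,*
$$|\mathbb EF(\psi+\sqrt\tau\,\xi)|\le e^{-\tau k/50}\|F\|_\infty .$$

### B.1 Upper bound in (2)

Let $G\in\mathcal W_L$ and $p=\lfloor c_1\log n\rfloor$. Consider the set of $x$ satisfying two conditions: $\sum_{j\le p}\langle x-\theta,e_j\rangle^2/\lambda_j\le4p$, and the component of $x-\theta$ orthogonal to $e_1,\dots,e_p$ has norm at most $Cp^{(1-\alpha)/2}$. By Gaussian concentration, its $\mu_u$-measure is at least $1-2e^{-cp}$.

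A volume comparison in the first $p$ coordinates partitions this set into cells of diameter $O(p^{(1-\alpha)/2})$. Their number is at most
$$\prod_{j\le p}3(p/j)^{\alpha/2}\le(3e^{\alpha/2})^p,$$
which is at most $n^{1/4}$ for small $c_1$.

By (F4) and Proposition 2(i), with probability $1-O(n^{-c})$ at least $\sqrt n$ of $X_1,\dots,X_n$ lie within $O(p^{(1-\alpha)/2})$ of $X$. Their rescaled times are within $o(h)$ of $u$. For $C_h$ large, their kernel products are therefore bounded below. On this event $\sum_t\omega_t^2\le\max_t\omega_t\lesssim n^{-1/2}$.

Given $\mathcal X$, the responses are independent. The conditional mean of $\hat\pi$ is $\sum_t\omega_t\pi^\star_{t/T}(\cdot|X_{t,T})$, which is within $CLh$ of the target by convexity. To bound the fluctuation, partition $\mathscr Y$ into at most $n^{1/4}$ cells of diameter $O((\log T)^{-s})$. Cauchy–Schwarz over the cells bounds the expected fluctuation by
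$$C(\log T)^{-s}+\Big(n^{1/4}\sum_t\omega_t^2\Big)^{1/2}.$$
The loss is at most $2$, so $R_T\lesssim h+(\log T)^{-s}+n^{-c}$. ∎

### B.2 Upper bound in (3)

Let $G\in\mathcal W_L$. The loss of Algorithm 2 is at most $n+1$, so events of probability $O(n^{-2})$ contribute $O(1/n)$. We may thus work in the setting of Proposition 2(ii).

The normalizing sum in $\varrho_c$ is at least $\eta$. Hence
$$\sum_c|\varrho_c(y)-\varrho_c(y')|\le2|\mathcal C|\,\|y-y'\|/\eta .$$
Replacing $(Z_i,Y_i)$ by $(Z_i^\circ,Y_i^\circ)$ therefore changes the risk by $O(n^{-1}+n^{-7}e^k/\eta)$. Removing the clipping then changes it by at most $\mathbb E\mathsf K(Z_0^\circ,Z_1^\circ)^2/n\le|I|/n$.

It remains to study $\sum_c\tilde p_c(Z_0^\circ)\delta_c$, where
$$\tilde p_c(z)=\frac1n\sum_{i=1}^n\mathsf K(z,Z_i^\circ)\varrho_c(Y_i^\circ).$$
Put $p_c(z)=\mathbb E[\varrho_c(Y_1^\circ)|Z_1^\circ=z]$. For $a\in I$, the Hermite coefficient of $\tilde p_c$ is unbiased for that of $P_kp_c$. Its variance, summed over $c$, is at most $1/n$, because $\sum_c\varrho_c^2\le1$. Outside $I$, the multiplier of $P_k$ is at most $e^{-k}$, and $\sum_cp_c^2\le1$. Parseval and Cauchy–Schwarz give
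$$\mathbb E\sum_c|\tilde p_c-P_kp_c|(Z_0^\circ)\le\Big(e^k\Big(\frac{|I|}n+e^{-2k}\Big)\Big)^{1/2}\le n^{-1/4}+e^{-k/2}.$$

Now form $Z^{(k)}$ from $Z=Z_0^\circ$. Draw $X'$ from the conditional law of $X_1^\circ$ given $Z_1^\circ=Z^{(k)}$. The measure $\sum_cP_kp_c(Z)\delta_c$ is within $2\eta$ of $\mathbb E[\pi_u^\star(\cdot|X')\,|\,X,Z]$. By convexity and Propositions 2 and 3, the expected distance from this mixture to the target is at most
$$L\,\mathbb E\|X-X'\|\le2L\,\mathbb E\|X-\hat x(Z)\|+L\,\mathbb E\|\hat x(Z)-\hat x(Z^{(k)})\|\lesssim n^{-c}+\sqrt k\,d^{-\alpha/2}.$$
Altogether,
$$R_T\lesssim k^{-s}+\sqrt k\,d^{-\alpha/2}+e^{-k/2}+n^{-c}.$$
If $2s+1\ge\alpha$, this is $O(d^{-\alpha s/(2s+1)})$. Otherwise $k=d$ and it is $O(d^{-s})$. Since $d\asymp\log T$, the claim follows. ∎

### B.3 Upper bound in (4)

Let $G\in\mathcal G_L$, and work again in the setting of Proposition 2(ii). Let $(X^\circ,Z,Y^\circ)$ be a fresh copy of the triple. Define
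$$\bar\eta=\mathbb E[\operatorname{dist}(Y^\circ,\mathcal C)\,|\,\mathcal C],\qquad \mathsf d(g)=\mathbb E\big[W_1(g(Z),\pi_u^\star(\cdot|X^\circ))\,\big|\,\mathcal C\big].$$

*Step 1. The codebook.* Partition $\mathscr Y$ into at most $e^{d/2}$ cells of diameter $O(d^{-s})$. Apply (F4) with $j=1$ to $Y^\circ,Y^\circ_{n+1},\dots,Y^\circ_{n+N}$. Then use the coupling to replace each $Y_i^\circ$ by $Y_i$. This gives
$$\mathbb E\bar\eta\lesssim d^{-s}+e^{-d/2}+n^{-2}\lesssim d^{-s}.$$
In Steps 2 and 3 we condition on $\mathcal C$, which is independent of the variables with index at most $n$.

*Step 2. Approximation.* For $v\in[0,1]$, let $h_v(z)$ be a point of $\mathcal C$ nearest to $G(u,\hat x(z),v)$. With $\varepsilon$ uniform and independent,
$$\mathbb E\|h_\varepsilon(Z)-G(u,\hat x(Z),\varepsilon)\|\le\bar\eta+Cn^{-c}.\tag{7}$$
Assumption 4 and Proposition 3 then give
$$\mathbb E\|h_\varepsilon(Z)-h_\varepsilon(Z^{(1)})\|\lesssim\bar\eta+d^{-\alpha/2}.\tag{8}$$
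This is the only place where $\mathcal G_L$ is needed rather than $\mathcal W_L$.

Fix $v$, and let $F=\Psi\circ h_v$ have Hermite coefficients $F_a$. Since $2(1-e^{-1})>1$,
$$\sum_{a\notin I}|F_a|^2\le2\sum_a(1-e^{-a\cdot w})|F_a|^2=\mathbb E|F(Z)-F(Z^{(1)})|^2=\mathbb E\|h_v(Z)-h_v(Z^{(1)})\|.$$
So some $p(v)\in\mathcal Q$ approximates $F$ with squared $L^2$ error at most this quantity plus $n^{-2}$. By the definition of $c_p$,
$$\|c_{p(v)}(z)-h_v(z)\|=|\Psi(c_{p(v)}(z))-F(z)|^2\le4|p(v)(z)-F(z)|^2 .$$
Combining this with (7), (8) and Proposition 2(ii),
$$\mathbb E\|c_{p(\varepsilon)}(Z)-G(u,X^\circ,\varepsilon)\|\lesssim\bar\eta+d^{-\alpha/2}.$$

Draw $v_1,\dots,v_{N^2}$ independently and uniformly, and let $g\in\mathcal S$ be built from the $p(v_l)$. For each $z$, $g(z)$ is an empirical measure of $N^2$ draws on at most $N$ points. Its expected $\ell^1$ distance from the law of $c_{p(\varepsilon)}(z)$ is at most $N^{-1/2}$. Therefore
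$$\min_{g\in\mathcal S}\mathsf d(g)\lesssim\bar\eta+d^{-\alpha/2}.\tag{9}$$

*Step 3. Selection.* Let $S(g,f)=\mathbb E[f(Z,Y^\circ)-\int f(Z,\cdot)\,dg(Z)]$. Let $\Delta=\max|S_n-S|$, over the at most $|\mathcal S|^3$ pairs $(g,f)$. We have
$$\log|\mathcal S|\le N^3|I|\log(4n)\le\sqrt n\log(4n).$$
The summands are bounded by $2$, so Hoeffding's inequality and the coupling give $\mathbb E\Delta\lesssim n^{-1/5}$.

By duality $|S(g,f)|\le\mathsf d(g)$. The definition of $\hat g$ then gives $|S(\hat g,f)|\le\mathsf d(g)+2\Delta$ for every $g$ and $f$. For $f=f_{\hat gg}$, the difference $|S(\hat g,f)-S(g,f)|$ equals the mean over $Z$ of $W_1(\hat g(Z),g(Z))$. Hence
$$\mathsf d(\hat g)\le3\mathsf d(g)+2\Delta .$$
Together with (9) and Step 1, this gives $R_T\lesssim d^{-s}+d^{-\alpha/2}$. ∎

### B.4 A family of priors

All the lower bounds use one construction. Put $D=\lceil4\log T\rceil$ and
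$$z(x)=\big(\langle x-\theta,e_j\rangle/\sqrt{\lambda_j}\big)_{j\le D}.$$
This map is $\lambda_D^{-1/2}$-Lipschitz, and $z(X)\sim N(0,I_D)$.

Choose integers $k,m$, a radius $r>0$, and a Lipschitz map $\Gamma$ from $\mathbb R^D$ to a Euclidean space, such that
$$m\le2^k,\qquad13r\le(3k)^{-s},\qquad4r\operatorname{Lip}(\Gamma)\le L\sqrt{\lambda_D}.\tag{10}$$
By volume comparison, the ball of radius $12r$ in $\mathbb R^k$ contains points $o_1,\dots,o_m$ at mutual distance at least $6r$. For $\varphi\in\mathbb T^k$, define
$$y_l(\varphi)=\big(o_l,\ rk^{-1/2}\cos\varphi,\ rk^{-1/2}\sin\varphi,\ 0,0,\dots\big)\in\mathscr Y,$$
with sine and cosine taken coordinatewise. These $m$ tori are at least $6r$ apart, and
$$\|y_l(\varphi)-y_l(\varphi')\|^2=\frac{2r^2}k\sum_{j\le k}\big(1-\cos(\varphi_j-\varphi_j')\big)\le\frac{r^2}k|\varphi-\varphi'|^2.\tag{11}$$

Take independent uniform $\vartheta_l\in\mathbb T^k$ and independent standard Gaussian matrices $A_l$ with $k$ rows. The prior is the law of
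$$G(v,x,\varepsilon)=y_l(\varphi_l(x)),\qquad l=\lceil m\varepsilon\rceil,\qquad\varphi_l(x)=\vartheta_l+A_l\Gamma(z(x)).$$
The target is then $\pi^\star=m^{-1}\sum_l\delta_{y_l(\varphi_l(X))}$.

Let $A$ stack the $A_l$, and let
$$\mathcal L=\big\{\operatorname{Lip}(A\Gamma)\le4\sqrt{mk}\operatorname{Lip}(\Gamma)\big\}.$$
By (10), (11) and Cauchy–Schwarz in $l$, we have $G\in\mathcal G_L$ on $\mathcal L$. In every application we will have $\mathbb P(\mathcal L^c)\le e^{-D}$. The maximal risk is then at least the Bayes risk, for the loss truncated at $2$, minus $2e^{-D}$.

### B.5 Lower bound in (4)

Let $\mathcal I$ be a σ-field containing $\mathcal X$ and the responses. Let $(\varphi_l')$ be a conditionally independent copy of $(\varphi_l(X))$ given $\mathcal I$, with associated target $\pi^{\star\star}$.

Each torus has diameter $2r$. So the atom of $\pi^{\star\star}$ nearest to $y_l(\varphi_l(X))$ is $y_l(\varphi'_l)$, and their distance is at least its square divided by $2r$. By the triangle inequality and (11), the truncated Bayes risk is at least
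$$\frac12\mathbb EW_1(\pi^\star,\pi^{\star\star})\ge\frac r{2mk}\sum_{l,j}\mathbb E\big[1-\cos(\varphi_{lj}(X)-\varphi'_{lj})\big].\tag{12}$$

*The exponent $s$.* Take $\Gamma=0$, $m=2T$, $k=\lceil\log_2m\rceil$ and $r=(3k)^{-s}/13$. Let $\mathcal I$ reveal the sampled labels $l$ and their phases. At least half of the labels are unseen, and their phases remain uniform. So (12) is at least $r/4\asymp(\log T)^{-s}$.

*The exponent $\alpha/2$.* Take $m=D^3$, $k=\lceil\log_2m\rceil$, $r=L\sqrt{\lambda_D}/4$, and the tensor feature of Liu (2026),
$$\Gamma(z)=\bigotimes_{j\le D}(\cos z_j,\sin z_j)\in\mathbb R^{2^D}.$$
Its partial derivatives are orthonormal translates of $\Gamma$. Hence $\operatorname{Lip}(\Gamma)=1$, the Jacobian $\Gamma'$ is $\sqrt D$-Lipschitz, and (10) holds.

For each $z$, the matrix $A\Gamma'(z)$ is standard Gaussian of size $mk\times D$. Take a net of $\mathbb T^D$ with mesh $2^{-D}/\sqrt D$ and $e^{O(D^2)}$ points. By (F3), outside an event of probability $e^{O(D^2)-D^3/2}\le e^{-D}$,
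$$\|A\Gamma'(z)\|\le3\sqrt{mk}\ \text{ on the net},\qquad\|A\|\le2\sqrt{mk}+2^{D/2}.$$
These bounds imply $\mathcal L$.

Let $\mathcal I$ reveal all labels, all $\vartheta_l$, and all vectors $A\Gamma(z(X_{t,T}))$. Let $\Pi$ be the projection onto the span of the $T$ observed features. Given $\mathcal I$, each $\varphi_{lj}(X)$ is Gaussian with variance $\sigma^2=1-|\Pi\Gamma(z(X))|^2$.

The second moment matrix of $\Gamma(z(X))$ has norm $((1+e^{-2})/2)^D$. Therefore $\mathbb E\sigma^2\ge1-T(0.57)^D\ge1/2$. Each term of (12) equals $\mathbb E(1-e^{-\sigma^2})\ge\mathbb E\sigma^2/2$. So (12) is at least $r/8\asymp(\log T)^{-\alpha/2}$. ∎

### B.6 Lower bound in (2) and proof of Proposition 1

In this subsection and the next, take $m=D$ and $\Gamma(z)=5\sqrt{\tau/D}\,z$, with $\tau\ge8$. For $k\ge2$, (F3) gives $\mathbb P(\mathcal L^c)\le e^{-D}$. Define
$$\mathcal F=\big\{|z(X)-z(X_{t,T})|^2\ge D/25\text{ for all }t\big\}\in\mathcal X.$$
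For every fixed $z_0$, we have $\mathbb Ee^{-12|z(X)-z_0|^2}\le5^{-D}$. Markov's inequality gives $\mathbb P(\mathcal F^c)\le Te^{-D}\le1/2$.

Fix $t$ and write $Y_{t,T}=y_l(\psi)$. Because $\vartheta_l$ is uniform, the pair $(l,\psi)$ is uniform and independent of $(\mathcal X,A)$. Consequently:

> **(P)** Given $\mathcal X$ and $Y_{t,T}=y_l(\psi)$, the phase $\varphi_l(X)$ has the law of $\psi+\sqrt{\tau_t}\,\xi$, with $\xi\sim N(0,I_k)$. Here $\tau_t=25\tau|z(X)-z(X_{t,T})|^2/D$, so $\tau_t\ge\tau$ on $\mathcal F$. Every other phase $\varphi_{l'}(X)$ is uniform.

Now take $\tau=8$, $k=\lceil D^{(\alpha-1)/(2s)}\rceil$ and $r=cD^{(1-\alpha)/2}$. For small $c$, (10) holds.

Fix $y\in\mathscr Y$, and regard its sine and cosine coordinates as a vector $v\in\mathbb C^k$. If $\|y-y_l(\varphi)\|\le r/2$, then $v\ne0$ and
$$\sum_j|v_j|\cos(\varphi_j-\arg v_j)\ge\frac{\sqrt k}{2r}\Big(|v|^2+\frac{3r^2}4\Big)\ge\frac{\sqrt{3k}}2|v|.$$
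For uniform $\varphi$, Hoeffding's inequality bounds the probability of this event by $e^{-3k/8}$.

A wrapped normal variable with variance at least $8$ has density at most $\sum_{j\in\mathbb Z}e^{-4j^2}<1.04$ relative to the uniform law. By (P), on $\mathcal F$ the conditional probability that $y$ lies within $r/2$ of the support of $\pi^\star$ is thus at most $De^{-k/3}$.

Integrate this bound against $q_t(Y_{t,T})$ and sum with weights $\omega_t$. On $\mathcal F$, each weighted average gives this neighbourhood conditional expected mass at most $De^{-k/3}$. The mass given by $\hat\pi_{\hat\jmath}$ is at most the sum over the $J\le e^{k/6}$ candidates, whose conditional expectation is at most $De^{-k/6}\le1/2$. All remaining mass must move at least $r/2$.

The Bayes risk is therefore at least $r/8$. Combined with the bound $(\log T)^{-s}$ from B.5, this proves Proposition 1. The case $J=1$ is the lower bound in (2). ∎

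### B.7 Lower bound in (3)

If $2s+1\le\alpha$, the claim follows from B.5. Otherwise use the prior of B.6 with
$$k=\lceil D^{\alpha/(2s+1)}\rceil\le D,\qquad\tau=100D/k,\qquad r=cD^{-\alpha s/(2s+1)}.$$
Then $\operatorname{Lip}(\Gamma)=50/\sqrt k$, and (10) holds for small $c$. Let $\hat\pi$ be additive, with maximal risk $R$ over $\mathcal G_L$. We may assume $R\le1$.

*Step 1. The summands cannot be too large.* Let $\nu$ be the law of $y_l(\psi)$ for uniform $(l,\psi)$. The null model, in which responses are i.i.d. with law $\nu$ whatever the covariates, belongs to $\mathcal G_L$. Write $\mathbb E_0$ for its expectation, and put $R_0=\mathbb E_0[\|\hat\pi-\nu\|_W\,|\,\mathcal X]$. Then $\mathbb ER_0\le1$.

Given $\mathcal X$, the summands of $\hat\pi$ are independent under the null model and have an integrable sum. Each is therefore Bochner integrable in the completion of the signed measures under $\|\cdot\|_W$. Write
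$$\hat\pi=\bar\kappa+\sum_t\tilde\kappa_t(Y_{t,T}),\qquad\bar\kappa=\mathbb E_0[\hat\pi|\mathcal X],\qquad\tilde\kappa_t=\kappa_t-\int\kappa_t\,d\nu .$$
We have
$$\tilde\kappa_t(Y_{t,T})=\mathbb E_0[\hat\pi-\nu|\mathcal X,Y_{t,T}]-\mathbb E_0[\hat\pi-\nu|\mathcal X].$$
Jensen's inequality gives $\int\|\tilde\kappa_t\|_Wd\nu\le2R_0$ and $\|\bar\kappa\|_W\le1+R_0$. Thus
$$B:=\|\bar\kappa\|_W+\sum_t\int\|\tilde\kappa_t\|_W\,d\nu\qquad\text{satisfies}\qquad\mathbb EB\le4T.$$

Under the prior, each response has law $\nu$ given $(\mathcal X,A)$. So $\mathbb E[\|\hat\pi\|_W|\mathcal X,A]\le B$. The event $\mathcal L$ depends only on $A$, and hence
$$\mathbb E\|\hat\pi-\pi^\star\|_W\le R+(4T+1)e^{-D}.\tag{13}$$

*Step 2. A test function.* With $\mathsf B$ and $b$ from Proposition 4, put
$$\Delta_l(\varphi,y)=\frac r2\wedge\min_{c\in\mathsf B}\|y-y_l(\varphi+\pi c)\|,\qquad f_l(\varphi,y)=\Delta_l(\varphi+\pi b,y)-\Delta_l(\varphi,y).$$
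Define $f(y)=\sum_lf_l(\varphi_l(X),y)$.

Each $f_l$ is 2-Lipschitz in $y$ and bounded by $r/2$. It vanishes outside the $r/2$-neighbourhood of torus $l$. These neighbourhoods are at least $5r$ apart, so $\|f\|_{BL}\le2$.

Every word of $b+\mathsf B$ has weight at least $k/10$. By (11), shifting the phase by $\pi$ times such a word moves a point by at least $2r/\sqrt{10}>r/2$. Hence $f_l(\varphi,y_l(\varphi))=r/2$, and
$$\int f\,d\pi^\star=r/2.\tag{14}$$

*Step 3. No single response predicts the test function.* Fix distinct $y,y'$. As functions of $\varphi$, both
$$f_l(\varphi,y)\qquad\text{and}\qquad\frac{f_l(\varphi,y)-f_l(\varphi,y')}{\|y-y'\|}$$
satisfy (6) and are bounded by $2$. The phases are uniform given $\mathcal X$, so $\mathbb E[f|\mathcal X]=0$. By (P) and Proposition 4, on $\mathcal F$,
$$\big\|\mathbb E[f\,|\,\mathcal X,Y_{t,T}]\big\|_{BL}\le2e^{-\tau k/50}=2e^{-2D}.$$
Condition the $t$-th summand of $\hat\pi$ on $Y_{t,T}$ alone. On $\mathcal F$, this gives
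$$\Big|\mathbb E\Big[\int f\,d\hat\pi\,\Big|\,\mathcal X\Big]\Big|\le2e^{-2D}B.\tag{15}$$

From (14), (15) and $\|f\|_{BL}\le2$,
$$\mathbb E\|\hat\pi-\pi^\star\|_W\ge\frac r4\mathbb P(\mathcal F)-e^{-2D}\mathbb EB\ge\frac r8-4Te^{-2D}.$$
Since $e^{-D}\le T^{-4}$, comparison with (13) yields $R\ge r/9$.

All lower bounds over $\mathcal G_L$ also hold over $\mathcal W_L$, and B.1 and B.2 were proved for $\mathcal W_L$. This completes the proof of Theorem 1. ∎

## Appendix C. Proofs of Propositions 2, 3 and 4

### C.1 Proof of Proposition 2

*(i)* By (F2), we can replace the $X_i$ by independent variables, with failure probability $M\beta(\lfloor\sqrt T\rfloor)\lesssim n^{-2}$. Use the joint law in Definition 1, independently for each $i$, to attach $X_i^\circ\sim\mu_u$. By Markov's inequality and the choice of $\zeta$,
$$\mathbb P\Big(\max_i\|X_i-X_i^\circ\|>n^{-8}\Big)\le MC_U\big(3Mn^8/\sqrt T\big)^\rho\lesssim n^{-2}.$$

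The sample mean and covariance of the $n^{14}$ Gaussian pilot points have mean squared errors $O(n^{-14})$. So, with probability $1-O(n^{-2})$, their errors sum to at most $n^{-6}/2$ and the sample covariance has trace at most $n^2$. On that event, moving each point by at most $n^{-8}$ changes the two statistics by $O(n^{-7})$. This proves (5).

*(ii)* Given $(X_i,X_i^\circ)$, couple $Z_i$ maximally with a variable $\tilde Z_i$ distributed as the score vector of $X_i^\circ$. The added noise has standard deviation $1/n$, so the two differ with probability at most $n\|X_i-X_i^\circ\|$.

The pairs $(X_i^\circ,\tilde Z_i)$ are i.i.d., and $\tilde Z_i$ is Gaussian. By (5) and $\ell_j\ge n^{-2}$, its mean has norm at most $n^{-5}$, and its covariance is within $n^{-4}$ of $I_n$ in Hilbert–Schmidt norm. The Gaussian Kullback–Leibler formula and Pinsker's inequality put its law within $O(n^{-4})$ of $N(0,I_n)$ in total variation. Apply one fixed maximal coupling kernel to each $\tilde Z_i$ to obtain $Z_i^\circ$.

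Let $\mathcal E$ be the event that $Z_i=Z_i^\circ$ and $\|X_i-X_i^\circ\|\le n^{-8}$ for all $i\le2n$. It has probability $1-O(n^{-2})$. Given the variables constructed so far, couple $Y_i$ optimally with $Y_i^\circ\sim\pi_u^\star(\cdot|X_i^\circ)$. Since $|t_i/T-u|\le n^{-8}$, the conditional cost on $\mathcal E$ is at most $2Ln^{-8}$.

Finally, let $\hat P$ be the projection onto the span of $\hat e_1,\dots,\hat e_n$. It maximizes $\operatorname{tr}(P\hat\Sigma)$ over projections of rank $n$, so
$$\operatorname{tr}\big((\mathrm{Id}-\hat P)\Sigma\big)\le\sum_{j>n}\lambda_j+2\sqrt n\,\|\hat\Sigma-\Sigma\|_{HS}.$$
Therefore $\mathbb E\|X_i^\circ-\hat x(\tilde Z_i)\|^2\lesssim n^{1-\alpha}+n^{-1}$. Both $\hat x(\tilde Z_i)-\hat\theta$ and $\hat x(Z_i^\circ)-\hat\theta$ have bounded second moments, and they differ with probability $O(n^{-4})$. Cauchy–Schwarz gives the stated bound on $\mathbb E\|X_i^\circ-\hat x(Z_i^\circ)\|$. ∎

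### C.2 Proof of Proposition 3

Since $\chi$ is increasing,
$$|I|\le e^d\sum_ae^{-d\,a\cdot w}=e^d\prod_{j\le n}\Big(1+\frac1{\chi(j/d)}\Big)\le\exp\Big(d+d\int_0^\infty\log\big(1+1/\chi(v)\big)dv\Big).$$
On $(0,1]$ the integrand is at most $\log2+v^{-1/2}+2\log(1/v)$. On $[1,\infty)$ it is at most $e/v^2$. The integral is thus less than $8$.

Next, $v^{-\alpha}\log(1+\chi(v))\lesssim1\wedge v^{-(1+\alpha)/2}$, which gives $\sum_j\lambda_jw_j\lesssim d^{-\alpha}$. Weyl's inequality and (5) give $\ell_j\le\lambda_j+2n^{-2}$. Hence
$$\mathbb E\|\hat x(Z)-\hat x(Z^{(k)})\|^2=2\sum_{j\le n}\ell_j(1-e^{-kw_j})\le2k\sum_j\lambda_jw_j+\frac4n\lesssim kd^{-\alpha}.\qquad∎$$

### C.3 Proof of Proposition 4

A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. A uniformly random subspace of dimension $\lceil k/2\rceil$ contains a given nonzero word with probability at most $2^{1-k/2}$. For large $k$, some such subspace therefore has no nonzero word of weight below $k/10$.

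Call this subspace $\mathsf B^\perp$, and let $\mathsf B$ be its dual. The balls of radius $k/10$ around $\mathsf B$ cover at most $2^{0.97k}$ words. Choose $b$ outside them.

By (6), a Fourier coefficient $\hat F(a)$, $a\in\mathbb Z^k$, can be nonzero only if $a\cdot c$ is even for all $c\in\mathsf B$ and $a\cdot b$ is odd. In that case $a\bmod2$ is a nonzero word of $\mathsf B^\perp$, so $|a|^2\ge k/10$. In particular $\hat F(0)=0$. Cauchy–Schwarz and Parseval now give
$$|\mathbb EF(\psi+\sqrt\tau\xi)|\le\|F\|_\infty\Big(\sum_{|a|^2\ge k/10}e^{-\tau|a|^2}\Big)^{1/2}\le\|F\|_\infty\,e^{-\tau k/40}\Big(\sum_{j\in\mathbb Z}e^{-\tau j^2/2}\Big)^{k/2}.$$
For $\tau\ge8$ the last sum is less than $1.04$, so the right side is at most $e^{-\tau k/50}\|F\|_\infty$. ∎
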